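\documentclass[10pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=3.5cm,bottom=3.5cm,left=3.6cm,right=3.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\Fca}{\mathcal{F}}
\newcommand{\Gca}{\mathcal{G}}
\newcommand{\Sca}{\mathcal{S}}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}[1]{\mathbb E\left[#1\right]}
\newcommand{\ens}[1]{\left\{#1\right\}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\pr}[1]{\left(#1\right)}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
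\newcommand{\eps}{\varepsilon}

\title[A short proof of an inequality for $U$-statistics]{A short proof of an
exponential inequality for degenerate $U$-statistics of i.i.d.\ data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Giraudo's exponential inequality for the maximum of a
real-valued degenerate $U$-statistic of order $r$ of i.i.d.\ data. The argument
is an induction on the $\mathbb L^2$-distance from a random variable to a ball
of $\mathbb L^\infty$. It uses only Hoeffding's lemma, the orthogonality of
martingale differences and Doob's inequality. The resulting bound is stronger
than the original one: it has no logarithmic factor and its multiplicative
constants do not depend on $r$. One constant of the original preprint is
negative for some values of $r$, so that the inequality cannot hold as printed
for these values; we obtain it with the absolute value of that constant.
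\end{abstract}

\maketitle

\section{An exponential inequality for $U$-statistics}

\subsection{Goal of the paper}

Consider an i.i.d.\ sequence $\pr{X_i}_{i\geq 1}$ with values in a measurable
space $\pr{S,\Sca}$, and denote by $\mu$ the law of $X_1$. To an integer
$r\geq 1$ and a measurable kernel $h\colon S^r\to\R$, we associate
\begin{equation}\label{eq:def_U}
 U_{r,n}\pr{h}:=\sum_{1\leq i_1<\dots<i_r\leq n}h\pr{X_{i_1},\dots,X_{i_r}}
 \quad\text{and}\quad H:=h\pr{X_1,\dots,X_r}.
\end{equation}
The sum is zero for $n<r$, and we abbreviate it to $U_n$ when $r$ and $h$ are
fixed. We are interested in upper bounds for
\begin{equation}\label{eq:goal}
 \PP\ens{\max_{r\leq n\leq N}\abs{U_n}>N^{r/2}x}
\end{equation}
which are uniform in $N$ and depend on the kernel only through the law of
$\abs{H}$.

For bounded kernels, exponential inequalities can be found in
\cite{Hoeffding,ArconesGine,Major}, and finer estimates involving several norms
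of the kernel in \cite{GLZ,Adamczak}. For degenerate kernels which may be
unbounded, Giraudo \cite[Theorem~1.1]{Giraudo} bounded \eqref{eq:goal} by an
exponential term plus a weighted integral of the tail of $\abs{H}$. A version
for Hilbert-valued kernels which may vary with the indices was then given in
\cite{GiraudoHilbert}. The purpose of this note is to prove the inequality of
\cite{Giraudo} by a much shorter argument, which also improves it. All
references to \cite{Giraudo} are to the arXiv version of November 2019.

\subsection{Statement for degenerate $U$-statistics}

The kernel $h$ is called \emph{degenerate} if it is centered in each variable
when the other ones are fixed, that is,
\begin{equation}\label{eq:degenerate}
 \int_S h\pr{s_1,\dots,s_{k-1},s,s_{k+1},\dots,s_r}\mu\pr{\mathrm ds}=0
\end{equation}
for every $k\in\ens{1,\dots,r}$ and every choice of the points $s_i\in S$,
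$i\neq k$. Symmetry of $h$ is not required. We write $t_+:=\max\ens{t,0}$.

\begin{Theorem}\label{thm:main}
Let $r\geq 1$, let $\pr{X_i}_{i\geq 1}$ be an i.i.d.\ sequence with values in
$\pr{S,\Sca}$ and let $h\colon S^r\to\R$ be a measurable function satisfying
\eqref{eq:degenerate}. For all $N\geq r$ and all $x,y>0$ with $x/y\geq 2^r$,
\begin{equation}\label{eq:main}
 \PP\ens{\max_{r\leq n\leq N}\abs{U_n}>N^{r/2}x}
 \leq 2\exp\pr{-\frac 12\pr{\frac xy}^{2/r}}
 +\frac 8{x^2}\,\E{\pr{\abs{H}-\frac y2}_+^2}.
\end{equation}
\end{Theorem}

In order to state the inequality of \cite{Giraudo}, we recall its constants.
Put $\kappa_q:=1$ for $0\leq q\leq 1$, $\kappa_q:=e^{q-1}/q^q$ for $q>1$, and
\begin{gather}
 A_r:=4\pr{1-2^{-r}},\qquad
 C_r:=2^{-r}\prod_{q=0}^{r-1}\kappa_q^{1/2},\qquad
 q_r:=\frac{r\pr{r-1}}2,\label{eq:ACq}\\
 B_r:=2\prod_{q=0}^{r-1}\frac{2^q}{\kappa_q}
 \pr{1+\ln\frac{\kappa_{2q}}{\kappa_q}}^q.\label{eq:B}
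\end{gather}

\begin{Corollary}[Theorem~1.1 in \cite{Giraudo}]\label{cor:Giraudo}
Under the assumptions of Theorem~\ref{thm:main}, for all $N\geq r$ and all
$x,y>0$ with $x/y\geq 2^r$ (in particular for $x/y>3^r$),
\begin{multline}\label{eq:Giraudo}
 \PP\ens{\max_{r\leq n\leq N}\abs{U_n}>N^{r/2}x}
 \leq A_r\exp\pr{-\frac 12\pr{\frac xy}^{2/r}}\\
 +\abs{B_r}\int_1^{+\infty}\PP\ens{\abs{H}>yu^{1/2}C_r}
 \pr{1+\ln u}^{q_r}\mathrm du.
\end{multline}
The inequality remains true if $A_r$, $\abs{B_r}$, $C_r$ and $q_r$ are replaced
by any numbers $A\geq 2$, $B\geq 2\pr{y/x}^2$, $C\in(0,1/2]$ and $q\geq 0$,
respectively.
\end{Corollary}

The following remarks compare these statements and their proof with earlier
work.

\begin{Remark}\label{rem:sign}
In \cite{Giraudo}, the integral is multiplied by $B_r$ instead of $\abs{B_r}$.
The computation in Subsection~\ref{subsec:corollary} shows that $B_r$ is
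positive, except when $r\geq 4$ and $r\equiv 0$ or $1$ modulo $4$. For these
$r$, the printed inequality is false: take independent random signs $X_i$,
$h\pr{s_1,\dots,s_r}=s_1\cdots s_r$ and $x=4^ry$, and let $y\to 0$; the
right-hand side then tends to $-\infty$. Thus Corollary~\ref{cor:Giraudo}
contains the printed statement for every $r$ for which it is true. For the
other values of $r$, it allows any constant $B\geq 2\cdot 9^{-r}$ in the range
$x/y>3^r$.
\end{Remark}

\begin{Remark}
The integral in \eqref{eq:Giraudo} converges only if
$\E{H^2\pr{\ln\pr{1+\abs{H}}}^{q_r}}$ is finite, whereas the right-hand side of
\eqref{eq:main} is finite as soon as $H$ is square integrable.
\end{Remark}

\begin{Remark}
The proof in \cite{Giraudo} is an induction on tail probabilities. It relies on
a martingale inequality of Fan, Grama and Liu \cite{FGL15} and on a
representation theorem for the convex order. Each step turns a tail into an
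integral of tails, and a further lemma is needed to reduce the resulting double
integrals, which is where the logarithms arise. The proof in
\cite{GiraudoHilbert} follows the same pattern after decoupling. Another way to
treat an unbounded kernel is to truncate it, as is done for mixing data in
\cite{GiraudoMixing}. This destroys \eqref{eq:degenerate}, so that one needs
Hoeffding's projections and a separate estimate for the $U$-statistic with
bounded kernel. None of these tools is used here.
\end{Remark}

\begin{Remark}
We keep from \cite{Giraudo} the induction on $r$ in which the last argument of
the kernel is frozen. Truncating and recentering martingale differences, with
an Azuma--Hoeffding estimate \cite{Hoeffding,Azuma} for the bounded part and an
$\mathbb L^2$ estimate for the rest, is the method of Lesigne and Voln\'y
\cite{LesigneVolny}; see also \cite{FGL12}. Test functions of the form
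$\pr{t-b}_+^2$ were used for martingales by Bentkus \cite{Bentkus}, and the
quantity \eqref{eq:delta} below is the best approximation functional of
interpolation theory \cite[Chapter~7]{BerghLofstrom}. Our contribution is to
run the induction on this quantity. It appears on both sides of
Lemma~\ref{lem:martingale} with coefficient one, so that the lemma can be
iterated directly.
\end{Remark}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

For a real random variable $Z$ and $b>0$, define
\begin{equation}\label{eq:delta}
 \delta\pr{Z,b}:=\norm{\pr{\abs{Z}-b}_+}_2\in[0,+\infty].
\end{equation}
This is the $\mathbb L^2$-distance from $Z$ to the set of random variables
bounded by $b$. It is finite if and only if $Z\in\mathbb L^2$. The proof has
three steps.
\begin{enumerate}
\item A normalized sum of martingale differences is almost as close to the ball
of radius $\lambda b$ as its terms are to the ball of radius $b$.
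\item Applying this $r$ times bounds $\delta\pr{N^{-r/2}U_N,\lambda^rb}$ in
terms of $\delta\pr{H,b}$.
\item Doob's inequality turns this into a bound for \eqref{eq:goal}.
\end{enumerate}

\subsubsection{Martingale inequality}

We recall Hoeffding's lemma \cite{Hoeffding}: if $\abs{Y}\leq 1$ and $\Gca$ is
a sub-$\sigma$-algebra, then
\begin{equation}\label{eq:Hoeffding}
 \E{e^{t\pr{Y-\E{Y\mid\Gca}}}\mid\Gca}\leq e^{t^2/2},\qquad t\in\R.
\end{equation}
Indeed, let $\nu$ be the conditional law of $Y$ given $\Gca$. The second
derivative of $t\mapsto\ln\int e^{tu}\nu\pr{\mathrm du}$ is the variance of a
probability measure on $[-1,1]$. It is therefore at most $1$, and Taylor's
formula gives \eqref{eq:Hoeffding}.

\begin{Lemma}\label{lem:martingale}
Let $D_1,\dots,D_N$ be square integrable martingale differences for a
filtration $\pr{\Fca_j}_{j=0}^N$. For all $b>0$ and $\lambda\geq 2$,
\begin{equation}\label{eq:martingale}
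 \delta\pr{\frac 1{\sqrt N}\sum_{j=1}^ND_j,\lambda b}
 \leq\max_{1\leq j\leq N}\delta\pr{D_j,b}+be^{-\lambda^2/4}.
\end{equation}
\end{Lemma}

\begin{proof}
By homogeneity, we may take $b=1$. Let $Y_j$ be the point of $[-1,1]$ closest
to $D_j$ and let $R_j:=D_j-Y_j$, so that $\norm{R_j}_2=\delta\pr{D_j,1}$. Since
$\E{D_j\mid\Fca_{j-1}}=0$, we have $N^{-1/2}\sum_{j=1}^ND_j=M+M'$, where
\[
 M:=\frac 1{\sqrt N}\sum_{j=1}^N\pr{Y_j-\E{Y_j\mid\Fca_{j-1}}},\qquad
 M':=\frac 1{\sqrt N}\sum_{j=1}^N\pr{R_j-\E{R_j\mid\Fca_{j-1}}}.
\]
The terms of $M'$ are orthogonal and recentering does not increase the
$\mathbb L^2$ norm, hence $\norm{M'}_2\leq\max_j\delta\pr{D_j,1}$. Applying
\eqref{eq:Hoeffding} with $t=\pm\lambda/\sqrt N$ successively for
$j=N,\dots,1$, we get $\E{e^{\pm\lambda M}}\leq e^{\lambda^2/2}$. As
$\lambda\geq 2$, the inequality $u_+^2\leq\frac 12e^{\lambda u}$ holds for all
real $u$, and so
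\[
 \delta\pr{M,\lambda}^2\leq\frac 12\E{e^{\lambda\pr{\abs{M}-\lambda}}}
 \leq\frac{e^{-\lambda^2}}2\E{e^{\lambda M}+e^{-\lambda M}}
 \leq e^{-\lambda^2/2}.
\]
It remains to note that
$\delta\pr{M+M',\lambda}\leq\delta\pr{M,\lambda}+\norm{M'}_2$.
\end{proof}

\subsubsection{The induction on $r$}

It is convenient to start at $r=0$. A kernel of order $0$ is a real number $h$,
for which \eqref{eq:degenerate} is void and $U_{0,n}\pr{h}=H=h$ for all
$n\geq 0$.

\begin{Proposition}\label{prop:induction}
Fix $N\geq 1$, $b>0$ and $\lambda\geq 2$, and put $\eps:=be^{-\lambda^2/4}$.
For every $r\geq 0$, every degenerate kernel $h$ of order $r$ and every
$n\in\ens{0,\dots,N}$,
\begin{equation}\label{eq:induction}
 \delta\pr{N^{-r/2}U_{r,n}\pr{h},\lambda^rb}
 \leq\delta\pr{H,b}+\pr{\lambda^r-1}\eps.
\end{equation}
\end{Proposition}

\begin{proof}
For $r=0$, the two sides are equal. Let $r\geq 1$ and suppose that
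\eqref{eq:induction} holds at order $r-1$. We may assume that
$H\in\mathbb L^2$, as the right-hand side is infinite otherwise. For each
$s\in S$, the kernel $h_s:=h\pr{\cdot,\dots,\cdot,s}$ is degenerate and has
order $r-1$. Grouping the terms of \eqref{eq:def_U} according to the value of
$i_r$ gives $N^{-r/2}U_{r,n}\pr{h}=N^{-1/2}\sum_{j=1}^ND_j$, where
\[
 D_j:=N^{-\pr{r-1}/2}U_{r-1,j-1}\pr{h_{X_j}}\quad\text{for }j\leq n,
 \qquad D_j:=0\quad\text{for }j>n.
\]
By \eqref{eq:degenerate} with $k=r$, these are square integrable martingale
differences for the filtration $\Fca_j:=\sigma\pr{X_1,\dots,X_j}$.

Set $G\pr{s}:=\delta\pr{h\pr{X_1,\dots,X_{r-1},s},b}$. Tonelli's theorem shows
that $\norm{G}_{\mathbb L^2\pr{\mu}}=\delta\pr{H,b}$. For $j\leq n$, we use in
turn the independence of $X_j$ and $\Fca_{j-1}$, the induction hypothesis for
$h_s$, and Minkowski's inequality:
\begin{align*}
 \delta\pr{D_j,\lambda^{r-1}b}
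 &=\pr{\int_S\delta\pr{N^{-\pr{r-1}/2}U_{r-1,j-1}\pr{h_s},\lambda^{r-1}b}^2
 \mu\pr{\mathrm ds}}^{1/2}\\
 &\leq\norm{G+\pr{\lambda^{r-1}-1}\eps}_{\mathbb L^2\pr{\mu}}
 \leq\delta\pr{H,b}+\pr{\lambda^{r-1}-1}\eps.
\end{align*}
The resulting bound is trivial for $j>n$. Lemma~\ref{lem:martingale}, with
$\lambda^{r-1}b$ in place of $b$, now yields
\[
 \delta\pr{N^{-r/2}U_{r,n}\pr{h},\lambda^rb}
 \leq\delta\pr{H,b}+\pr{2\lambda^{r-1}-1}\eps,
\]
and \eqref{eq:induction} follows because $\lambda\geq 2$.
\end{proof}

\subsubsection{End of the proof}

We may again assume that $H\in\mathbb L^2$. Choose
$\lambda:=\pr{x/y}^{1/r}\geq 2$ and $b:=y/2$, so that $\lambda^rb=x/2$. As seen
above, $\pr{U_n}_{n\geq r}$ is a square integrable martingale. By convexity,
\[
 Z_n:=\pr{N^{-r/2}\abs{U_n}-x/2}_+^2,\qquad r\leq n\leq N,
\]
is a non-negative submartingale, and $Z_n>x^2/4$ whenever
$\abs{U_n}>N^{r/2}x$. Doob's inequality
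$\PP\ens{\max_{n\leq N}Z_n>a}\leq\E{Z_N}/a$ and
Proposition~\ref{prop:induction} give
\begin{align*}
 \PP\ens{\max_{r\leq n\leq N}\abs{U_n}>N^{r/2}x}
 &\leq\frac 4{x^2}\,\delta\pr{N^{-r/2}U_N,\frac x2}^2
 \leq\frac 4{x^2}\pr{\delta\pr{H,\frac y2}+\frac x2e^{-\lambda^2/4}}^2\\
 &\leq\frac 8{x^2}\,\delta\pr{H,\frac y2}^2+2e^{-\lambda^2/2}.
\end{align*}
This is \eqref{eq:main}.\qed

\subsection{Proof of Corollary~\ref{cor:Giraudo}}\label{subsec:corollary}

With $b=y/2$, we have $\pr{\abs{H}-b}_+^2\leq\pr{H^2-b^2}_+$, whence
\[
 \frac 8{x^2}\,\E{\pr{\abs{H}-b}_+^2}
 \leq\frac 8{x^2}\int_{b^2}^{+\infty}\PP\ens{H^2>t}\mathrm dt
 =2\pr{\frac yx}^2\int_1^{+\infty}\PP\ens{\abs{H}>\frac{yu^{1/2}}2}\mathrm du.
\]
Together with \eqref{eq:main}, this proves the last assertion of the corollary,
because the right-hand side of \eqref{eq:Giraudo} is non-decreasing in $A$, $B$
and $q$ and non-increasing in $C$.

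It remains to check that the constants \eqref{eq:ACq} and \eqref{eq:B} are
admissible. Clearly $A_r\geq 2$ and $q_r\geq 0$. From $q\ln q\geq q-1$ we get
$\kappa_q\leq 1$, so $C_r\leq 1/2$. For $q\geq 1$ we have
$\kappa_{2q}/\kappa_q=\pr{e/\pr{4q}}^q$, and therefore
\[
 B_r=2\prod_{q=1}^{r-1}\frac{\pr{2\ell_q}^q}{\kappa_q},\qquad
 \ell_q:=1+q-q\ln\pr{4q}.
\]
Here $\ell_1=2-\ln 4>1/2$, while $\ell_q<1-q\leq -1$ for $q\geq 2$ since
$\ln 8>2$. Every factor of the product has modulus at least $1$, so that
$\abs{B_r}\geq 2\geq 2\pr{y/x}^2$, as required. The negative factors are those
with $q$ odd and $q\geq 3$, which gives the sign announced in
Remark~\ref{rem:sign}.\qed

\end{document}
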